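# Database Size and the Cost of Testing Random Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Gilbert and McMillan conjectured that black-box testing of random differential privacy takes $\Omega(r/\eta)$ queries. Here $r$ is the cost of testing one pair of neighbouring databases, and the tester must distinguish a fraction $\gamma$ of violating pairs from a fraction $\gamma+\eta$. We show that, for $(\epsilon,\delta)$-privacy without side information, the answer depends on the number $N$ of records in a database. We consider algorithms with $n$ outputs, $\epsilon>0$, small $\gamma+\eta$, and data distributions with small collision probability.

For large databases the conjecture is true. Once $N\gtrsim(1+\ln(nr)/\epsilon)^2\ln(1/\eta)$, the query complexity is $\Theta(r(\gamma+\eta)/\eta^2)$, even for adaptive testers.

For small databases it is false. Fix $\epsilon\le1$ and a small proximity parameter $\alpha$, and let $\delta\le1/n$ and $\gamma\le\eta/(1000N)$. For local randomisers ($N=1$) and $\eta=1/n$, the complexity is $n^{1-\Theta(\sqrt{\alpha/\epsilon})}/\eta$, although $r=\Theta(n/\log n)$. For every inverse polynomial $\eta$, the change from false to true occurs at $N=\log n$, up to powers of $\log\log n$.

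## 1 Introduction

Companies and statistical agencies now release data through algorithms that they describe as differentially private (DP). An outside auditor can often do no more than run these algorithms and look at the results. Gilbert and McMillan (2018) cast such an audit as a property testing problem. There are too many databases to try them all, so they turn to *random* DP, which permits a failure of privacy on a fraction $\gamma$ of neighbouring pairs. This leads to a basic question: must the auditor pay the full price of a privacy test on every pair that it examines?

Call a pair of output distributions *good* if it satisfies $(\epsilon,\delta)$-DP, and *bad* if it does not even satisfy $(\epsilon,\delta+\alpha)$-DP.

**Definition 1 (Random privacy tester).** A random privacy tester has query access to an algorithm $\mathcal A$ and satisfies the following.

1. (Completeness) If the outputs on random neighbouring databases form a good pair with probability at least $1-\gamma$, it ACCEPTS with probability at least $2/3$.
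2. (Soundness) If they form a bad pair with probability more than $\gamma+\eta$, it REJECTS with probability at least $2/3$.

Let $q$ be the query complexity of this task, and let $r$ be the cost of telling one good pair from one bad pair. Gilbert and McMillan proved that non-adaptive testers need $\Omega(\max\{r,1/\eta\})$ queries. After their Theorem 8, they conjectured that the maximum can be replaced by the product $r/\eta$. Table 1 summarises our answer.

**Table 1: Query complexity of testing random approximate DP, with $N$ records and $n$ outputs.**

| Database size | Lower bound | Upper bound |
|---|---|---|
| $N\ge C\left(1+\frac{\ln(nr)}{\epsilon}\right)^2\ln\frac1\eta$ | $\Omega\left(r\,\frac{\gamma+\eta}{\eta^2}\right)$ [Theorem 9] | $O\left(r\,\frac{\gamma+\eta}{\eta^2}\right)$ [Theorem 11] |
| Any $N$, under $(\dagger)$ | $\Omega\left(\frac{n}{\log n}+\frac{n^{1-C_0\sqrt{\alpha/\epsilon}}}{\eta}\right)$ [Theorem 15] | $\tilde O\left(\frac{n}{\eta^{1-1/N}}+\frac{Nn^{1-\sqrt{\alpha/\epsilon}/30}}{\eta}\right)$ [Theorem 12] |

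All entries assume $\epsilon>0$, $\delta+\alpha\le1/2$ and $\gamma+\eta\le1/16$. The lower bounds assume a diffuse data distribution (Definition 3). Condition $(\dagger)$ is that $\epsilon\le1$ and $\alpha\le c_0\epsilon$ are fixed, $n$ is large, $\delta\le1/n$ and $\gamma\le\eta/(1000N)$. The constants $C,C_0,c_0$ are absolute, and $\tilde O$ hides one factor of $\ln(nN/\eta)$.

The first row proves the conjecture for large databases. It also allows adaptive testers, determines the dependence on $\gamma$, and is tight up to an absolute constant. The obstacle is that the output distributions of a private algorithm cannot be chosen independently. We must place many unrelated hard instances in the space of databases and join them up without creating any new violation.

The second row shows that this obstacle is real. If an algorithm is private, samples from one database reveal the rough size of every output probability on its neighbours. With that knowledge, a further pair can be tested at polynomially lower cost. Examining nearby pairs risks missing a cluster of violations, but when $N$ is small, a rare set of violations cannot be clustered in every direction. The resulting tester is non-adaptive and queries its chosen databases equally often, as the conjecture requires. The case $N=1$ is the local model, which is used in several of the deployments that motivated Gilbert and McMillan.

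After the definitions in Section 2, we prove the following.

- Embedded two-database problems obey a direct sum theorem (Section 3).
- For large databases, $q=\Theta(r(\gamma+\eta)/\eta^2)$ (Section 4).
- Under $(\dagger)$, with $\eta$ inverse polynomial in $n$, the conjecture fails for $N\lesssim\ln n/\ln\ln n$ and holds for $N\gtrsim\ln n\,(\ln\ln n)^2$. For constant $N$ it fails by a polynomial factor (Section 5).

We do not treat the full information setting.

## 2 Background and Problem Formulation

A database is a multiset of $N$ records from a finite universe $\Omega$. An algorithm is a family $\{P_D\}$ of distributions on $[n]$, indexed by databases. A query to $D$ returns a fresh sample from $P_D$. Gilbert and McMillan use one letter for both $N$ and $n$; we need to keep them apart. We write $\chi_i$ for the point mass at $i$, and $x_+=\max\{x,0\}$.

### 2.1 Privacy Definitions

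Let
$$d_\epsilon(P,Q)=\max_{E\subseteq[n]}\big(P(E)-e^\epsilon Q(E)\big)=\sum_i\big(P(i)-e^\epsilon Q(i)\big)_+ .$$

**Definition 2.** A pair $(P,Q)$ is *good* if $\max\{d_\epsilon(P,Q),d_\epsilon(Q,P)\}\le\delta$. It is *bad* if this maximum exceeds $\delta+\alpha$.

An *edge* is a tuple of records $(x_1,\dots,x_{N-1},y,z)$. Its endpoints are the databases
$$D=\{x_1,\dots,x_{N-1},y\},\qquad D'=\{x_1,\dots,x_{N-1},z\}.$$
An edge is good or bad when $(P_D,P_{D'})$ is. In a *random edge*, the $N+1$ records are drawn independently from a data distribution $\mathcal D$ known to the tester. An algorithm is $(\epsilon,\delta,\gamma)$-*random approximate DP* if a random edge is good with probability at least $1-\gamma$. As in Section 4 of Gilbert and McMillan, privacy of a pair is required in both directions.

### 2.2 Problem Formulation

Throughout, $n\ge2$, $\epsilon,\alpha,\eta>0$, $\delta,\gamma\ge0$, and
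$$\delta+\alpha\le\tfrac12,\qquad \gamma+\eta\le\tfrac1{16}.$$
Our $\eta$ is the quantity $\alpha/\lambda$ of Gilbert and McMillan, and Definition 1 uses the notion of "far" that appears in their proofs.

We let $q$ be the least worst-case number of queries made by a tester, possibly adaptive, that satisfies Definition 1. We let $r$ be the least number of samples from each of $P$ and $Q$ with which one can accept good pairs and reject bad pairs, with error at most $1/3$. Gilbert and McMillan show that $r=O(n/\alpha^2)$ for bounded $\epsilon$.

A lower bound needs some assumption on $\mathcal D$, since a point mass leaves nothing to test.

**Definition 3.** The data distribution is *diffuse* if $\sum_x\mathcal D(x)^2\le10^{-5}\eta^2/N^2$.

For example, uniformly random records of $2\log_2(N/\eta)+17$ or more bits are diffuse.

### 2.3 Related Work

Random DP is due to Hall, Rinaldo and Wasserman (2013). Dixit et al. (2013) test a related notion given oracle access to the output probabilities. For a single pair, Liu and Oh (2019) found the minimax rate for estimating $d_\epsilon$, and Canonne et al. (2022) nearly characterised the case $\epsilon=0$. We know of no earlier improvement to the lower bound of Gilbert and McMillan for random privacy.

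Our problem concerns a collection of distributions in the query model of Levi, Ron and Rubinfeld (2013). In testing *equality* of distributions, it is known that extra samples from one distribution reduce the number needed from another (Bhattacharya and Valiant, 2015; Diakonikolas and Kane, 2016). Section 5 obtains a saving of this kind from privacy alone. Its statistic is built from power sum estimators like those of Acharya et al. (2017).

Several other tools are borrowed.

- Lemma 7 is a sampling analogue of the minimax theorem of Ben-David and Blais (2020); see also Bassilakis et al. (2020). Our proof uses repeated conditioning, in the spirit of Gavinsky et al. (2019).
- Lee and Valiant (2021) determined the cost of estimating the fraction of positively biased coins. We use their coin-by-coin decomposition in Theorem 6. Theorem 11 adapts their combination of a random walk filter and an unbiased estimator.
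- The margin used in Proposition 10 is a distance to instability, as in Dwork and Lei (2009).
- Section 5.2 uses moment matching (Valiant and Valiant, 2011; Wu and Yang, 2019), with nodes modelled on those of Špalek (2008).

## 3 Lower Bounds via Direct Sums

A *prior* is a finitely supported distribution on pairs $(P,Q)$. An *observation* of a pair is a sample from $P\times Q$. For a string $\omega$ of observations, $\mu(\omega)$ is the probability that a pair drawn from $\mu$ produces $\omega$ as its first $|\omega|$ observations.

**Definition 4.** For an integer $T\ge0$, priors $(\mu,\mu')$ are *$T$-hard* if $\mu$ is supported on good pairs, $\mu'$ is supported on bad pairs, and the two laws of $3T$ observations have total variation (TV) distance less than $3/4$.

**Definition 5.** An *embedding* of $(\mu,\mu')$ consists of weights $\rho_1,\dots,\rho_M\ge0$ and a rule that turns any $M$ pairs $(P^j,Q^j)$ from the two supports into an algorithm. We require the following.

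1. Each query can be simulated, without knowing the pairs, from at most one observation of one pair.
2. If all $M$ pairs are good, then every edge is good. In general, a random edge is bad with probability at least $X=\sum_{j\text{ bad}}\rho_j$.
3. $\sum_j\rho_j\ge1/4$ and $\sum_j\rho_j^2\le\eta^2/100$.

The embedding is *exact* if a random edge is also good with probability $1-X$.

**Theorem 6 (Direct sum).** *Suppose that some $T$-hard priors have an embedding, and that either the embedding is exact or $\gamma\le\eta$. Then*
$$q=\Omega\left((T+1)\,\frac{\gamma+\eta}{\eta^2}\right).$$

Hard priors may still reveal the answer immediately with probability $1/2$, and a tester could concentrate on the instances where this happens. So we first pass to priors that reveal information slowly.

A *stopping rule* is a finite set $S$ of strings that contains exactly one prefix of each infinite sequence of observations. Its *depth* is the length of its longest string. Given priors $\nu,\nu'$, put
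$$H(S)=\sum_{\omega\in S}\Big(\sqrt{\nu(\omega)}-\sqrt{\nu'(\omega)}\Big)^2,\qquad \operatorname{cost}(S)=\sum_{\omega\in S}\nu(\omega)|\omega| .$$

**Lemma 7.** *If $(\mu,\mu')$ is $T$-hard, there are priors $\nu,\nu'$, supported within the supports of $\mu,\mu'$ respectively, such that $H(S)\le32\operatorname{cost}(S)/(T+1)$ for every stopping rule $S$.*

*Proof.* The case $T=0$ follows from $H\le2$, so let $T\ge1$. Define
$$F(S)=\sum_{\omega\in S}2^{|\omega|/T}\sqrt{\nu(\omega)\nu'(\omega)} .$$
We claim that some $\nu,\nu'$ with the required supports satisfy $F(S)\ge1$ for all rules of depth at most $T$.

Suppose not. We grow a rule for $(\mu,\mu')$, starting from the rule that stops at once, which has $F=1$. Whenever the current rule contains a string $\omega$ with $|\omega|<2T$ and $\mu(\omega)\mu'(\omega)>0$, consider the two posteriors given $\omega$. They have a rule of depth at most $T$ with $F<1$, and we append that rule to $\omega$. This decreases the contribution of $\omega$ to $F$.

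The process ends with a rule of depth less than $3T$ and with $F\le1$. Every string that contributes to $F$ has length at least $2T$. Hence $\sum\min\{\mu,\mu'\}\le\sum\sqrt{\mu\mu'}\le1/4$ over this rule, which contradicts $T$-hardness. The claim follows.

Fix such $\nu,\nu'$. We use the inequality
$$\sqrt{ab}\le2a+\tfrac14(\sqrt a-\sqrt b)^2. \tag{1}$$
Let $S$ have depth at most $T$. Since $F(S)\ge1$, and $2^x-1\le x$ on $[0,1]$,
$$\frac{H(S)}2=1-\sum_S\sqrt{\nu\nu'}\le\sum_{\omega\in S}\frac{|\omega|}T\sqrt{\nu(\omega)\nu'(\omega)}\le\frac{2\operatorname{cost}(S)}T+\frac{H(S)}4 .$$
Thus $H(S)\le8\operatorname{cost}(S)/T$.

For a general rule $S$, let $S'$ be its truncation at depth $T$, and let $S''=S'\setminus S$. By (1) and Markov's inequality,
$$H(S)\le H(S')+2\sum_{S''}\sqrt{\nu\nu'}\le\frac32H(S')+4\nu(S'')\le\frac{16\operatorname{cost}(S)}T .\qquad\square$$

*Proof of Theorem 6.* Take $\nu,\nu'$ from Lemma 7 and write $\nu_t=(1-t)\nu+t\nu'$. Set
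$$\rho=\sum_j\rho_j,\qquad p=\frac{(\gamma-\eta)_+}{\rho},\qquad p'=\frac{\gamma+2\eta}{\rho}\le\frac12 .$$
In the first experiment, draw the $M$ pairs independently from $\nu_p$. In the second, draw them from $\nu_{p'}$.

In both experiments $\operatorname{Var}X\le\eta^2/400$. So, except with probability $1/400$, the algorithm satisfies the completeness condition in the first experiment and the soundness condition in the second. Exactness is needed here only if $p>0$. The tester's acceptance probabilities therefore differ by at least $1/4$. By Pinsker's inequality, the KL divergence between its transcripts is at least $1/8$.

Include in the transcript all coins used by the tester and by the simulation. Let $\omega_j$ be the string observed from pair $j$. The likelihood ratio factorises, so the divergence equals
$$\sum_j\mathbb E\ln\frac{\nu_p(\omega_j)}{\nu_{p'}(\omega_j)},$$
with expectations taken in the first experiment.

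Fix $j$, and condition on the coins and on the entire observation sequences of the other pairs. The sequence of pair $j$ still has law $\nu_p$, and the possible values of $\omega_j$ form a stopping rule $S$. We bound KL divergence by $\chi^2$ divergence and use $\nu_{p'}\ge p'(\nu+\nu')$. The conditional expectation of the $j$th term is then at most
$$\frac{(p'-p)^2}{p'}\sum_S\frac{(\nu-\nu')^2}{\nu+\nu'}\le\frac{2(p'-p)^2}{p'}H(S)\le\frac{128(p'-p)^2}{p'(T+1)}\sum_{\omega\in S}\nu_p(\omega)|\omega| .$$
The last step uses Lemma 7 and $\nu\le2\nu_p$.

Since $\sum_j|\omega_j|\le q$, summing over $j$ gives
$$q\ge\frac{(T+1)p'}{1024(p'-p)^2}.$$
The theorem follows from $p'-p\le3\eta/\rho$ and $\rho\ge1/4$. $\square$

Both of our embeddings are chosen at random, and the next lemma supplies their weights. From now on, $M=\lceil10^4/\eta^2\rceil$.

**Lemma 8.** *Let $\mathcal D$ be diffuse. Suppose that a random construction gives some of the edges a label in $[M]$, in such a way that:*

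- *an edge with distinct records is labelled with probability at least $0.4$, all labels being equally likely;*
- *two edges with no common record are labelled independently.*

*Then, for some outcome of the construction, the numbers $\rho_j=\mathbb P(\text{a random edge has label }j)$ satisfy condition 3 of Definition 5.*

*Proof.* The $2N+2$ records of two independent random edges are distinct except with probability at most $6\cdot10^{-5}\eta^2$. Hence
$$\mathbb E\sum_j\rho_j\ge0.39,\qquad \mathbb E\sum_j\rho_j^2\le\frac1M+6\cdot10^{-5}\eta^2\le2\cdot10^{-4}\eta^2 .$$
Some outcome therefore has $\sum_j\rho_j-100\eta^{-2}\sum_j\rho_j^2\ge1/4$. As $\sum_j\rho_j\le1$, both required inequalities follow. $\square$

## 4 Large Database Setting

All implied constants in this section are absolute.

### 4.1 The Product Lower Bound

**Theorem 9 (Lower bound).** *There is an absolute constant $C$ such that, if $\mathcal D$ is diffuse and $N\ge C(1+\ln(nr)/\epsilon)^2\ln(1/\eta)$, then*
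$$q=\Omega\left(r\,\frac{\gamma+\eta}{\eta^2}\right).$$
*In particular, $q=\Omega(r/\eta)$.*

In the construction, the records vote on which instance to use. Most databases have a clear winner, and on these we use the winning instance. As the margin shrinks, the output distribution moves in private steps towards one fixed distribution. The winner can then change without any loss of privacy.

**Proposition 10.** *Let $(\mu,\mu')$ be $T$-hard. Suppose there are $R\ge1$ and a distribution $U$ of full support such that $U/R\le P\le RU$ for every pair $(P,Q)$ in the two supports. Put $L=\lceil2\ln(1+R)/\epsilon\rceil$. If $\mathcal D$ is diffuse and $N\ge C'L^2\ln(1/\eta)$, for a suitable absolute constant $C'$, then $(\mu,\mu')$ has an exact embedding.*

*Proof.* We first join $U$ to $P$ by a private path. For each $i$,
$$\left|\frac{d}{dt}\ln\big((1-t)U(i)+tP(i)\big)\right|\le\frac1{t+1/R}+\frac1{1-t+1/R}.$$
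The right side has integral $2\ln(1+R)$ over $[0,1]$. So there are $0=t_0<\dots<t_L=1$, not depending on $P$, such that consecutive mixtures $(1-t_\ell)U+t_\ell P$ are within a factor $e^\epsilon$ of each other at every output.

Give each record in $\Omega$ independent uniform bits, numbered $0,\dots,M$. Let $s_j(D)$ count the records of $D$, with multiplicity, whose $j$th bit is 1. Let $g(D)$ be the difference between the two largest of $s_1(D),\dots,s_M(D)$. Define the *level* of $D$ to be $\ell=\lfloor g(D)/2\rfloor$. If $\ell\ge1$, let $j\in[M]$ be the unique winner. Set
$$P_D=\begin{cases}U&\text{if }\ell=0,\\ (1-t_\ell)U+t_\ell P^j&\text{if }0<\ell<L,\\ P^j&\text{if }\ell=L,\text{ or if }\ell>L\text{ and }s_0(D)\text{ is even},\\ Q^j&\text{if }\ell>L\text{ and }s_0(D)\text{ is odd}.\end{cases}$$
Each query can be simulated from at most one observation.

Give an edge the label $j$ if one endpoint is assigned $P^j$ and the other is assigned $Q^j$. Along an edge, each count changes by at most 1, and so does the level. If both levels are positive, the winners agree, since otherwise some difference $s_j-s_{j'}$ would change by at least 4. An unlabelled edge therefore carries either two equal distributions or two consecutive points of one path, and so it is good. This proves condition 2 of Definition 5 and exactness.

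It remains to check the hypotheses of Lemma 8. Symmetry and independence are immediate. Consider an edge with distinct records, and put $a=2L+4$. The edge is labelled whenever $g(D)\ge a$ and the two parities differ. These events are independent, and the second has probability $1/2$.

Let $f$ and $\Phi$ be the mass function and distribution function of $\mathrm{Bin}(N,1/2)$, and put $v=\sqrt{N\ln M}$. We have $f(t+1)/f(t)=(N-t)/(t+1)$. So, for $0\le t\le N/2+v$ and $C'$ large,
$$f(t+a)\ge\left(1-\frac{4a(v+a)}N\right)f(t)\ge0.9f(t).$$
It follows that
$$\mathbb P(g(D)\ge a)=M\sum_tf(t+a)\Phi(t)^{M-1}\ge0.9\,M\!\!\sum_{t\le N/2+v}\!\!f(t)\Phi(t)^{M-1}\ge0.9\,\mathbb P\Big(\max_{j\in[M]}s_j\le\tfrac N2+v\Big).$$
By Hoeffding's inequality, the last probability is at least $1-1/M$. The edge is thus labelled with probability at least $0.45(1-1/M)\ge0.4$. $\square$

*Proof of Theorem 9.* Put $T=\lfloor(r-1)/3\rfloor$, so that $3T<r\le3(T+1)$.

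There are priors on good and on bad pairs whose laws for $3T$ observations have TV distance less than $1/2$. Otherwise, the minimax theorem gives a randomised test $\phi$ and a number $b\in[0,1/2]$ such that $\mathbb E\phi\le b$ on good pairs and $\mathbb E\phi\ge b+1/2$ on bad pairs. Rejecting with probability $\frac23(\phi-b)+\frac13$ would then solve the two-database problem with fewer than $r$ samples.

We modify these priors so that Proposition 10 applies. Let $U$ be uniform, $\theta=1/(16r)$ and $\zeta=e^{-\epsilon}/2$. Replace each pair $(P,Q)$ by
$$\big((1-\theta)P+\theta V,\ (1-\theta)Q+\theta V'\big),$$
where $V$ and $V'$ are chosen as follows.

For a good pair, take $V=V'=U$. The pair stays good.

For a bad pair, there is a nonempty proper subset $E\subset[n]$ such that either $P(E)-e^\epsilon Q(E)$ or $Q(E)-e^\epsilon P(E)$ exceeds $\delta+\alpha$. Take $V=\zeta U+(1-\zeta)\chi_i$ and $V'=\chi_{i'}$. Here $i\in E$ and $i'\notin E$ in the first case, while $i\notin E$ and $i'\in E$ in the second. The corresponding difference for $(V,V')$ is at least $1/2\ge\delta+\alpha$, so the pair stays bad.

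Each law of $3T$ observations moves by at most $6T\theta\le1/8$ in TV distance, so the new priors are $T$-hard. They satisfy the hypothesis of Proposition 10 with $R=\max\{n,32e^\epsilon r\}$, which gives $L=O(1+\ln(nr)/\epsilon)$. Theorem 6 completes the proof. $\square$

### 4.2 An Optimal Conversion

**Theorem 11 (Upper bound).** *For every $N$ and $\mathcal D$, we have $q=O(r(\gamma+\eta)/\eta^2)$.*

This removes the logarithm from the conversion in Theorem 7 of Gilbert and McMillan. The bound displayed there also needs a correction: its term $(\gamma+\eta)^2$, which stands for a Bernoulli variance, should be $\gamma+\eta$. As printed, it would contradict Theorem 9 when $\gamma=\sqrt\eta$ and $\eta\to0$.

We view an edge as a coin. A flip runs the two-database tester, at a cost of $2r$ queries, and shows heads if that tester rejects. The bias $p$ is at most $1/3$ for good edges and at least $2/3$ for bad ones. For the remaining edges it can be anything. Put $\bar\gamma=\gamma+\eta$ and $\Lambda=\lceil\log_2(1/\bar\gamma)\rceil+1$.

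> **Algorithm 1: Adaptive Random Privacy Tester**
>
> 1. Draw $m=\lceil C_2\bar\gamma/\eta^2\rceil$ random edges.
> 2. For each edge, start a walk at 1. Move up on heads and down on tails until it reaches $0$ or $\Lambda$. The edge *passes* if the walk reaches $\Lambda$.
> 3. For an edge that passes, use fresh flips to compute the variable $Z$ defined below, and set $Y=Z$. For any other edge, set $Y=0$.
> 4. REJECT as soon as more than $C_3m$ flips are needed. Also REJECT if more than $20\bar\gamma m$ edges pass, or if the average of $Y$ exceeds $\gamma+\eta/2$. Otherwise ACCEPT.

*Proof.* By the gambler's ruin formula, an edge passes with probability
$$h(p)=\Big(\sum_{j=0}^{\Lambda-1}\big(\tfrac{1-p}p\big)^j\Big)^{-1}.$$
If $p\le1/3$, then $h(p)\le\bar\gamma$ and the walk has expected length at most 3. For every $p$, its expected length is at most $\Lambda^2$.

Fix a smooth $f:[0,1]\to[0,1]$ that equals 0 on $[0,0.6]$ and 1 on $[2/3,1]$. Let $G=f/h$, with $G=0$ on $[0,0.6]$. On the support of $f$ we have $(1-p)/p\le2/3$, so $G$ and $G''$ are bounded uniformly in $\Lambda$.

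We estimate $G(p)$ by the method of Blanchet and Glynn (2015). Choose an integer $l\ge0$ with probability $\pi_l\propto2^{-3l/2}$, and make $2^{l+1}$ flips. Let $\xi\in\{0,1\}$ be the first flip, and let $A,B$ be the frequencies of heads in the two halves. Set
$$\Delta_l=G\Big(\frac{A+B}2\Big)-\frac{G(A)+G(B)}2,\qquad Z=G(\xi)+\frac{\Delta_l}{\pi_l}.$$
Since $|\Delta_l|=O((A-B)^2)$, we have $\mathbb E\Delta_l^2=O(4^{-l})$. So both $\mathbb EZ^2$ and the expected number of flips are $O(1)$. The sum $\sum_l\mathbb E\Delta_l$ telescopes, which gives $\mathbb EZ=G(p)$. Over a random edge, therefore,
$$\mathbb EY=\mathbb Ef(p),\qquad \mathbb EY^2=O(\mathbb Eh(p)).$$

For completeness, we have $\mathbb EY\le\gamma$ and $\mathbb Eh(p)\le2\bar\gamma$. The expected number of flips per edge is $O(1+\gamma\Lambda^2)=O(1)$. For large constants $C_2$ and $C_3$, the inequalities of Markov and Chebyshev bound the probability of each reason for rejection by $1/10$.

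For soundness, we have $\mathbb EY>\gamma+\eta$. If $\mathbb Eh(p)\le40\bar\gamma$, Chebyshev's inequality shows that the average of $Y$ exceeds $\gamma+\eta/2$ with probability at least $9/10$. Otherwise the number of passes is binomial with mean more than $40\bar\gamma m\ge40C_2$. It then exceeds $20\bar\gamma m$ with probability at least $9/10$. $\square$

## 5 Small Database Setting

In this section $0<\alpha\le\epsilon\le1$ are fixed and $n$ is sufficiently large. Implied constants may depend on $\alpha$ and $\epsilon$, unless they are called absolute.

### 5.1 Sharing Samples Between Neighbours

**Theorem 12 (Upper bound).** *Let $\delta\le1/n$ and $\gamma\le\eta/(1000N)$. For every $\mathcal D$ there is a non-adaptive tester, making the same number of queries to each endpoint of each chosen edge, with query complexity*
$$O\left(\ln\frac{nN}\eta\left(\frac n{\eta^{1-1/N}}+\frac{N\,n^{1-\sqrt{\alpha/\epsilon}/30}}\eta\right)\right).$$

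The tester examines edges in bundles, and learns one rough envelope for the output probabilities of each bundle. The first term pays for the envelopes, and the second pays for testing the edges.

Regard an edge as a point with $N$ independent coordinates $x_1,\dots,x_{N-1},(y,z)$. Put $K=\lceil N\eta^{-1/N}\rceil$. To form a *bundle*, draw a random edge and choose one coordinate uniformly. Then resample that coordinate independently $K$ times, to obtain $K$ edges.

**Lemma 13.** *If a set $B$ of edges has probability at least $\eta$, then a bundle meets $B$ with probability at least $\eta^{1-1/N}/4$.*

*Proof.* Let $\beta_i$ be the conditional probability of $B$ given all coordinates except the $i$th. The probability in question is
$$\frac1N\sum_i\mathbb E\big[1-(1-\beta_i)^K\big]\ge\frac1{2N}\sum_i\mathbb E\min\{1,K\beta_i\}. \tag{2}$$
Let $H_i$ be the event $\beta_i\ge1/K$, which does not depend on coordinate $i$.

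Suppose first that $\mathbb P(\bigcap_iH_i)\ge\eta/2$. For events of this kind, the Loomis–Whitney inequality for product measures (Finner, 1992) states that
$$\prod_i\mathbb P(H_i)\ge\mathbb P\Big(\bigcap_iH_i\Big)^{N-1}.$$
By the AM–GM inequality, the average of the $\mathbb P(H_i)$ is at least $(\eta/2)^{1-1/N}$. This also holds for $N=1$, since $H_1$ is then the whole space. The claim follows from (2).

Otherwise,
$$\sum_i\mathbb E[\beta_i\mathbf 1_{H_i^c}]=\sum_i\mathbb P(B\setminus H_i)\ge\eta/2 .$$
So (2) is at least $K\eta/(4N)\ge\eta^{1-1/N}/4$. $\square$

Let $k$ be the least even integer that is at least $28\sqrt{\epsilon/\alpha}$. Then $k\le30\sqrt{\epsilon/\alpha}$. The next lemma gives a cheap test for a pair, given a proposed envelope $u$. The test is sound even when the envelope is wrong.

**Lemma 14.** *Let $\delta\le1/n$. There is a test that is given $u\in\mathbb R^n$ with $u_i\ge1/n$ and $\sum_iu_i=3$, takes $O(n^{1-1/k})$ samples from each of $P$ and $Q$, and behaves as follows.*

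1. *If $(P,Q)$ is good and $\sum_i(P(i)-8u_i)_+\le4\delta$, it accepts with probability at least $2/3$.*
2. *If $(P,Q)$ is bad, it rejects with probability at least $2/3$.*

*Proof.* Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$, and put
$$\psi(t)=1+\mathcal T_k\Big(1+\frac t{26\epsilon}\Big).$$
Then $\psi\le2$ on $[-52\epsilon,0]$. Also $\psi(t)\ge k^2t_+/(26\epsilon)$ for every real $t$, because $k$ is even and $\mathcal T_k(1+x)\ge1+k^2x$ for $x\ge0$. Define
$$g(x,y)=\psi(x-e^\epsilon y)+\psi(y-e^\epsilon x)+\Big(\frac{1+x+y}{31}\Big)^k .$$
With $x_i=P(i)/u_i$ and $y_i=Q(i)/u_i$, the quantity to be estimated is $\Gamma=\sum_iu_ig(x_i,y_i)$.

Take independent counts $X_i\sim\mathrm{Poi}(sP(i))$ and $Y_i\sim\mathrm{Poi}(sQ(i))$. Replace each monomial $x_i^ay_i^b$ in $\Gamma$ by $(X_i)_a(Y_i)_b/(su_i)^{a+b}$, where $(X)_a$ is the falling factorial. This gives an unbiased estimator $\hat\Gamma$.

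For $X\sim\mathrm{Poi}(t)$ we have $\mathbb E[(X)_a^2]=\sum_j\binom aj^2j!\,t^{2a-j}$. So, with $v_i=1+x_i+y_i$,
$$\operatorname{Var}\hat\Gamma=O\Big(\sum_{j=1}^ks^{-j}\sum_iu_i^{2-j}v_i^{2k-j}\Big).$$
Let $A=\sum_iu_iv_i^k$, so that $1\le A\le31^k\Gamma$. For $1\le j\le k$,
$$\sum_iu_i^{2-j}v_i^{2k-j}=\sum_i(u_iv_i^k)^{2-j/k}\,u_i^{-j(1-1/k)}\le A^2\,n^{j(1-1/k)} .$$
Take $s$ to be a large constant times $n^{1-1/k}$. Then $|\hat\Gamma-\Gamma|\le\Gamma/4$ with probability at least $9/10$. This conclusion holds for all nonnegative vectors $P$ and $Q$, normalised or not.

The test rejects when $\hat\Gamma>20$. Its Poisson counts can be generated from $\lceil2s\rceil$ samples of each distribution, except with probability $o(1)$.

For part 1, let $\tilde P=\min\{P,8u\}$. Let $\tilde Q(i)$ be the point of $[e^{-\epsilon}\tilde P(i),e^\epsilon\tilde P(i)]$ nearest to $Q(i)$. Then
$$\|P-\tilde P\|_1\le4\delta,\qquad\|Q-\tilde Q\|_1\le(2+4e)\delta\le13\delta .$$
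The counts for $(P,Q)$ and $(\tilde P,\tilde Q)$ can therefore be coupled to agree except with probability $17s\delta=o(1)$. For $(\tilde P,\tilde Q)$ we have $x_i\le8$ and $y_i\le22$, and both arguments of $\psi$ lie in $[-8(e^{2\epsilon}-1),0]\subseteq[-52\epsilon,0]$. So $g(x_i,y_i)\le5$ and $\Gamma\le15$, and the test accepts with probability at least $0.9-o(1)$.

For part 2, we have $\Gamma\ge k^2\alpha/(26\epsilon)>30$. The test rejects with probability at least $0.9-o(1)$. $\square$

> **Algorithm 2: Bundled Random Privacy Tester**
>
> 1. Draw $J=\lceil12\eta^{-1+1/N}\rceil$ independent bundles.
> 2. Query each endpoint of each edge $2s$ times, where $s=\lceil C_4\ln(nN/\eta)\,(n/K+n^{1-1/k})\rceil$.
> 3. For a bundle with edges $(D_1,D_1'),\dots,(D_K,D_K')$, pool the first $s$ samples from each of $D_1,\dots,D_K$. Let $\hat P$ be their empirical distribution, and set $u_i=2\hat P(i)+1/n$.
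> 4. Use the remaining samples to run the test of Lemma 14 on each edge $\Theta(\ln(nN/\eta))$ times, with the vector $u$ of its bundle.
> 5. REJECT if some edge is rejected in a majority of its runs. Otherwise ACCEPT.

*Proof of Theorem 12.* There are $JK\le26N/\eta$ edges, and the number of queries, $4JKs$, satisfies the stated bound. We choose the constants so that, with probability $0.99$, every majority vote to which Lemma 14 applies is correct.

We begin with completeness. Within a bundle, each $(D_t,D_t')$ is distributed as the endpoints of a random edge. So is each $(D_1,D_t)$ with $t\ge2$, because databases are multisets. All of these pairs, over all bundles, are good except with probability $2JK\gamma\le0.052$.

Let $\bar P=\frac1K\sum_tP_{D_t}$. If $\bar P(i)\ge1/n$, the pooled count of $i$ has mean at least $C_4\ln(nN/\eta)$. By the Chernoff bound and a union bound, $u\ge\bar P$ in every bundle with probability at least $0.99$.

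When these events hold, convexity gives $d_\epsilon(P_{D_1},\bar P)\le\delta$. Hence, for every $t$,
$$\sum_i\big(P_{D_t}(i)-8u_i\big)_+\le\sum_i\big(P_{D_t}(i)-e^{2\epsilon}\bar P(i)\big)_+\le(1+e^\epsilon)\delta\le4\delta .$$
So part 1 of Lemma 14 applies to every edge, and the tester ACCEPTS with probability more than $0.9$.

For soundness, Lemma 13 shows that some bundle contains a bad edge except with probability $e^{-3}$. Part 2 of Lemma 14 applies to that edge, whatever $u$ is. The tester REJECTS with probability more than $0.9$. $\square$

### 5.2 Lower Bounds and the Threshold

To refute the conjecture, we must know that one pair is expensive to test even when $\delta$ is tiny. The same construction shows that the saving of order $\sqrt{\alpha/\epsilon}$ in the exponent of Theorem 12 is optimal.

**Theorem 15 (Lower bounds).** *There are absolute constants $c_0,C_0>0$ such that the following hold whenever $\delta\le\alpha\le c_0\epsilon$.*

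1. *$r=\Omega(n/\log n)$.*
2. *If $\mathcal D$ is diffuse and $N\ge C_\epsilon(\ln\ln n)^2\ln(1/\eta)$, where $C_\epsilon$ depends only on $\epsilon$, then $q=\Omega\big(\frac n{\log n}\cdot\frac{\gamma+\eta}{\eta^2}\big)$.*
3. *If $\mathcal D$ is diffuse and $\gamma\le\eta$, then, for every $N\ge1$,*
$$q=\Omega\left(\frac n{\log n}+\frac{n^{1-C_0\sqrt{\alpha/\epsilon}}}\eta\right).$$

We use two lemmas of a standard type, and include proofs in the form that we need.

**Lemma 16.** *There are absolute constants $c_1,C_1>0$ with the following property. For every integer $m\ge2$ there are finitely supported random variables $W\in[1,m^2]$ and $W'\in\{0\}\cup[1,m^2]$ whose first $m$ moments agree, and*
$$\mathbb P(W'=0)\ge c_1,\qquad\mathbb EW\le C_1,\qquad\mathbb EW^2\le C_1m .$$

*Proof.* On the nodes $\{0,2,3\}\cup\{j^2:1\le j\le m\}$, take the divided difference weights $\sigma(x)\propto1/\prod_{y\ne x}(x-y)$, scaled so that $\sigma(0)=1$. They annihilate all polynomials of degree at most $m+1$. Direct computation gives
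$$|\sigma(j^2)|=\frac{2(m!)^2}{(m+j)!\,(m-j)!}\cdot\frac6{|(j^2-2)(j^2-3)|}=O(j^{-4}),$$
$$|\sigma(2)|=3\prod_{j=1}^m\Big|1-\frac2{j^2}\Big|^{-1}=O(1),\qquad|\sigma(3)|=2\prod_{j=1}^m\Big|1-\frac3{j^2}\Big|^{-1}=O(1).$$
The positive and negative parts of $\sigma$ have equal mass, which lies between 1 and an absolute constant. Normalise the positive part to obtain the law of $W'$, and the negative part to obtain that of $W$. $\square$

Put $n'=n-1$. Let $a,a'\ge0$ and $b,b'\in[0,1]$ be such that $a+b\,\mathbb EW$ and $a'+b'\,\mathbb EW$ are at most $3/4$. For a vector $w$ with average $\bar w$, define
$$P_w(i)=\frac{a+bw_i}{n'},\qquad Q_w(i)=\frac{a'+b'w_i}{n'}\qquad(i\le n'),$$
and place the remaining mass on the output $n$.

Let $\mu$ be the law of $(P_w,Q_w)$ when the $w_i$ are independent copies of $W$, conditioned on $|\bar w-\mathbb EW|\le1/4$. Define $\mu'$ in the same way from $W'$, conditioning also on at least $c_1n'/2$ of the $w_i$ being zero.

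**Lemma 17.** *There is an absolute constant $c>0$ such that, for $2\le m\le\lceil\ln n\rceil$, the laws of $\lfloor cn^{1-1/m}/m\rfloor$ observations under $\mu$ and $\mu'$ have TV distance at most $1/4$.*

*Proof.* Put $t=2cn^{1-1/m}/m$. Up to an error of $o(1)$, it suffices to consider $\mathrm{Poi}(t)$ samples from each distribution.

Replace the two counts of the output $n$ by independent Poisson variables with means $t(1-a-b\,\mathbb EW)$ and $t(1-a'-b'\,\mathbb EW)$. Both means are at least $t/4$. The TV distance between $\mathrm{Poi}(x)$ and $\mathrm{Poi}(y)$ is at most $|\sqrt x-\sqrt y|$. So, under either prior, the replacement costs at most
$$4\sqrt t\;\mathbb E|\bar w-\mathbb EW|=O\big(\sqrt{tm/n}\big)=O(\sqrt c),$$
with absolute constants. By Chebyshev's inequality, the conditioning events have probability $1-o(1)$. We may now drop them, which makes the counts of different outputs independent.

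The two counts of an output $i\le n'$ can be generated from one $\mathrm{Poi}(2tw_i/n')$ variable, by splitting it and adding independent Poisson noise. Its mean is at most $v=2tm^2/n'$. Expand the Poisson probabilities as power series in the mean, and cancel the first $m$ moments. The $\ell_1$ distance between the two mixtures is at most
$$\sum_{l>m}\frac{(2v)^l}{l!}\le\sum_{l>m}\Big(\frac{2ev}m\Big)^l\le\frac{(16ec)^m}n,$$
since $2ev/m\le16ec\,n^{-1/m}\le1/2$. Sum over $i$ and take $c$ small. $\square$

*Proof of Theorem 15.* For parts 1 and 2, take $m=\lceil\ln n\rceil$ and $\kappa=1/(2C_1+6)$, and set
$$P_w(i)=\frac{\kappa(w_i+e^\epsilon-1)}{n'},\qquad Q_w(i)=\frac{\kappa w_i}{n'} .$$
Under either prior, $P_w(n)\ge1/2$ and $Q_w(n)=P_w(n)+\kappa(e^\epsilon-1)\le e^\epsilon P_w(n)$.

Under $\mu$, every $w_i\ge1$. So $1\le P_w(i)/Q_w(i)\le e^\epsilon$ for $i\le n'$, and the pair is good. Under $\mu'$, the zero coordinates give $d_\epsilon(P_w,Q_w)\ge\kappa c_1\epsilon/2$. This exceeds $2\alpha$ when $c_0$ is small, so the pair is bad.

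Lemma 17 now gives part 1, and shows that the priors are $T$-hard with $T=\Omega(n/\log n)$. Proposition 10 applies with $U=(\frac1{2n'},\dots,\frac1{2n'},\frac12)$ and $R=O(m^2+1/\epsilon)$, so $L=O(\ln\ln n)$. Theorem 6 gives part 2.

For part 3, take $m=\lfloor\sqrt{c_1\epsilon/(17\alpha)}\rfloor$, which is at least 2 when $c_0$ is small. With $\tau=(e^\epsilon-1)/(4m^2)$, set
$$P(i)=\frac{e^\epsilon}{4n'},\qquad Q_w(i)=\frac{1/4+\tau(w_i-1)}{n'} .$$
Here $P$ does not depend on $w$.

Consider the distributions whose first $n'$ probabilities all lie in $[\frac1{4n'},\frac{e^\epsilon}{4n'}]$. Any two of them form a good pair, because the ratio of their masses on $n$ is at most $3/(4-e^\epsilon)\le e^\epsilon$. This class contains $P$ and every $Q_w$ arising from $\mu$. Under $\mu'$, on the other hand,
$$d_\epsilon(P,Q_w)\ge\frac{c_1e^\epsilon\tau}2\ge\frac{c_1\epsilon}{8m^2}>2\alpha .$$
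By Lemma 17, the priors are $T$-hard with $T=\Omega(n^{1-1/m})$, and $1/m\le C_0\sqrt{\alpha/\epsilon}$.

To embed them, treat each database independently. With probability $1/2$ assign it $P$, and otherwise assign it $Q^j$ for a uniformly random $j\in[M]$. Label an edge $j$ if its endpoints are assigned $P$ and $Q^j$. Lemma 8 supplies an outcome with suitable weights. If all $M$ pairs are good, then all the assigned distributions lie in the class above, so every edge is good. This is an embedding, and Theorem 6 gives $q=\Omega(n^{1-1/m}/\eta)$.

Finally, use the same assignment with an arbitrary pair $(P,Q)$, putting $Q^j=Q$ for all $j$. A random edge carries this pair with probability at least $1/4>\gamma+\eta$, and otherwise carries two equal distributions. Hence $q\ge r$, and part 1 completes the proof. $\square$

Liu and Oh (2019, Theorem 7) estimate $d_\epsilon(P,Q)$ from $\mathrm{Poi}(s)$ samples of each distribution with mean squared error $O(e^\epsilon n/(s\ln s))$, provided $\ln s=O(\ln n)$. Together with Theorem 15, this gives $r=\Theta(n/\log n)$ whenever $\delta\le\alpha\le c_0\epsilon$. We can now locate the point at which the conjecture becomes true.

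**Corollary 18 (Threshold).** *Fix $\epsilon\le1$, $\alpha\le c_0\epsilon$ and $a>0$. Let $\eta=n^{-a}$, $\delta\le1/n$ and $\gamma\le\eta/(1000N)$, and let $\mathcal D$ be diffuse. As $n\to\infty$:*

1. *If $N\ge aC_\epsilon\ln n\,(\ln\ln n)^2$, then $q=\Theta(r/\eta)$.*
2. *If $N\le a\ln n/(3\ln\ln n)$, then $q=O(r/(\eta\log n))$.*
3. *If $N$ is constant, then $q\le n^{-\Omega(1)}\,r/\eta$. If also $a\ge N$, then $q=n^{1-\Theta(\sqrt{\alpha/\epsilon})}/\eta$, with absolute constants in this last exponent.*

*The upper bounds in parts 2 and 3 are attained by non-adaptive testers.*

*Proof.* Part 1 follows from Theorem 11 and part 2 of Theorem 15. For the other two parts, Theorem 12 gives
$$\eta q=O\Big(\ln n\,\big(n^{1-a/N}+Nn^{1-\sqrt{\alpha/\epsilon}/30}\big)\Big).$$
In part 2 we have $n^{-a/N}\le(\ln n)^{-3}$, so $\eta q=O(n/\log^2n)$. The same display gives both upper bounds in part 3, and part 3 of Theorem 15 gives the lower bound. $\square$

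## References

- J. Acharya, A. Orlitsky, A. T. Suresh and H. Tyagi. Estimating Rényi entropy of discrete distributions. *IEEE Transactions on Information Theory*, 2017.
- A. Bassilakis, A. Drucker, M. Göös, L. Hu, W. Ma and L.-Y. Tan. The power of many samples in query complexity. arXiv:2002.10654, 2020.
- S. Ben-David and E. Blais. A new minimax theorem for randomized algorithms. *FOCS*, 2020.
- B. Bhattacharya and G. Valiant. Testing closeness with unequal sized samples. *NIPS*, 2015.
- J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.
- C. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. *COLT*, 2022.
- I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
- K. Dixit, M. Jha, S. Raskhodnikova and A. Thakurta. Testing the Lipschitz property over product distributions with applications to data privacy. *TCC*, 2013.
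- C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.
- H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 1992.
- D. Gavinsky, T. Lee, M. Santha and S. Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. *ICALP*, 2019.
- A. Gilbert and A. McMillan. Property testing for differential privacy. arXiv:1806.06427, 2018.
- R. Hall, A. Rinaldo and L. Wasserman. Random differential privacy. *Journal of Privacy and Confidentiality*, 2013.
- J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.
- R. Levi, D. Ron and R. Rubinfeld. Testing properties of collections of distributions. *Theory of Computing*, 2013.
- X. Liu and S. Oh. Minimax rates of estimating approximate differential privacy. arXiv:1905.10335, 2019.
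- R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
- G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.
- Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.
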